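# Square-Root Regret for Truthful-in-Expectation Ad Auctions with Large Private Budgets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One ad slot is sold for $T$ rounds to $n$ advertisers who value clicks and whose click-through rates (CTRs) are unknown. Devanur and Kakade asked how much a truthful auction must lose against one that knows the CTRs, and left open the case of advertisers with budgets.

We settle the rate for risk-neutral advertisers who report once and whose budgets are at least a constant fraction of $T$. Both values and budgets are private. Our auction is exactly truthful and individually rational in expectation over the clicks and its own coins. On every run, each payment lies between zero and the reported budget. For fixed $n$, the expected revenue and every advertiser's expected utility are within $O(\sqrt{T\log T})$ of those in the adaptive clinching auction that knows the CTRs. This is optimal up to a factor $\sqrt{\log T}$.

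The proof is a general reduction that reproduces, exactly in expectation, an auction which is given its CTR estimates for free. It applies to every monotone, budget-feasible benchmark that satisfies a Lipschitz condition and an approximate substitutes condition. Without the substitutes condition, matching the benchmark's utilities can cost $\Omega(T^{2/3})$, even for auctions that are only truthful in expectation.

**Keywords:** Budgets, Clinching, Multi-Armed Bandits, Truthful Auctions, Regret.

## 1. INTRODUCTION

An auction that sells clicks can learn an advertiser's CTR only by showing its ad. The ads shown depend on the bids, so the bidders influence what is learned. Devanur and Kakade [7] and Babaioff, Sharma and Slivkins [4] showed that this has a statistical cost. Under mild assumptions, truthfulness for every click sequence raises the regret from about $T^{1/2}$ to about $T^{2/3}$. Babaioff, Kleinberg and Slivkins [3] later recovered the faster rate with a randomized auction that is truthful in expectation.

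These results let an advertiser pay any amount. Real advertisers set budgets, and Devanur and Kakade list budget constraints among their open problems. With known CTRs, the standard solution is the adaptive clinching auction [2, 8], which can be made truthful in both value and budget [6]. We ask whether it can be run without knowing the CTRs, at the ordinary bandit rate.

There are three obstacles.

- The transformation of [3] usually charges the full bid for each click and occasionally pays a large rebate. A budget binds when the clicks won are worth more than the budget, so the usual charge cannot be paid.
- That transformation needs a monotone learning algorithm as its input. Under clinching, several winners share the slot, and their shares depend on the CTRs of the losers. It is unclear how to explore adaptively and remain monotone.
- A private budget gives each bidder a second way to steer the exploration.

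### 1.1 Summary

We overcome these obstacles for a single slot, one-time reports, and budgets linear in $T$. Truthfulness and individual rationality hold in expectation, and budgets are respected on every run.

We start from a *reference auction* that is handed a table of click samples whose size is linear in $T$. The table does not depend on the reports, so truthfulness is easy to arrange. We then build a real auction, which must spend an impression on each entry it reads. For every table, it has exactly the same expected impressions and payments as the reference auction. It explores adaptively, but its exploration is invisible in the expectations that the bidders care about.

Two facts make this possible. First, the reference outcome can be determined to accuracy $\delta$ with little data about the ads whose shares are below about $\delta$. Second, that accuracy is needed only with probability about $\delta$. The expected number of samples taken from an ad then turns out to be at most the number of impressions that the reference auction owes it. We count the samples toward that debt.

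To apply the reduction, we describe the clinching auction by one scalar differential equation and use it to prove the stability properties that we need. We also prove a $T^{2/3}$ lower bound for a benchmark that lacks one of these properties.

### 1.2 Related Work

The closest works are [7, 4, 3]. Wilkens and Sivan [20] show that the rebates of [3] are optimal for black-box transformations. Our reduction avoids them by using the structure of the benchmark. Feng, Liaw and Zhou [11] obtain $\tilde O(\sqrt T)$ revenue regret for myopic bidders. Hu and Simchi-Levi [15] give a monotone allocation rule with near-optimal regret for adversarial clicks. Kandasamy et al. [16] imitate VCG at the rate $T^{2/3}$, measuring realized errors where we compare expectations. None of these works has budgets.

Bandits with knapsacks [5] handle budgets without strategic reports of values and budgets. Gonen and Pavlov [13] consider budgets under an approximate notion of truthfulness. We know of no earlier exactly truthful auction with sublinear regret against the clinching benchmark.

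Dobzinski, Lavi and Nisan [8] adapted Ausubel's clinching auction [2] to public budgets. Bhattacharya, Conitzer, Munagala and Xia [6] proved that understating a budget does not help when the good is divisible. They deter overstatement by charging either nothing or the whole reported budget, and we borrow this lottery. Section 5 builds on structural facts from [6, 12] and includes a short proof of budget monotonicity in the form that we need.

Our rounding lemma is related to the envelope method for Bernoulli factories [18] and to unbiased estimation by random truncation [19]. Dughmi et al. [10] brought Bernoulli factories to mechanism design, in a setting where samples do not affect the allocation. Here every sample is itself an allocation to a bidder. Nested confidence intervals were used for monotone allocation in [3].

## 2. THE MODEL

We use the static bid model of [7]. There are $n\ge2$ bidders and $T\ge2$ rounds. In each round the auction shows at most one ad. If ad $i$ is shown, it is clicked independently with unknown probability $\rho_i\in[0,1]$. Only the outcome for the ad shown is observed.

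Bidder $i$ has a value $v_i\in[0,1]$ per click and a budget $\beta_iT$. Here $\beta_i\in[\beta_0,1]$, and $\beta_0>0$ is known. Each bidder reports a bid $b_i$ and a budget from these ranges before the first round. Payments are collected after the last round. A bidder's utility is its value for its clicks minus its payment, or $-\infty$ if the payment exceeds its true budget.

An auction is *truthful in expectation* if, for all CTRs and all reports of the others, reporting the true value and budget maximizes expected utility. It is *individually rational in expectation* if this utility is nonnegative. Expectations are over the clicks and the auction's coins.

A *benchmark* divides one unit among bidders whose values per impression are known. We call these values *scores*. Formally, it maps scores $s\in[0,1]^n$ and budgets $\beta$ to shares $x_i(s)\ge0$ with $\sum_i x_i(s)=1$. We suppress $\beta$ when it is fixed. Utilities and payments follow Myerson's formula [17]:

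$$u_i(s)=\int_0^{s_i}x_i(z,s_{-i})\,dz,\qquad p_i(s)=s_ix_i(s)-u_i(s).$$

Our main benchmark is the adaptive clinching auction, defined in Section 5. When all $\beta_i=1$ it is the Vickrey auction, which is the benchmark of [7].

**Definition 1.** *Let $s_i=\rho_iv_i$. Let $\mathrm{Rev}$ and $U_i$ be the auction's expected revenue and expected utilities under truthful reports. Its* regret *is the supremum, over CTRs, values and budgets, of*

$$\Big|\mathrm{Rev}-T\sum_i p_i(s)\Big|+\sum_i\big|U_i-Tu_i(s)\big|.$$

This bounds both the loss in revenue and the loss in welfare.

### 2.1 Technical Assumptions

The reduction uses four properties of the benchmark, with a parameter $K\ge1$.

- **(M) Monotonicity.** The share $x_i$ is nondecreasing in $s_i$ and in $\beta_i$. If $p_i=0$, lowering $\beta_i$ does not change $x_i$.
- **(B) Budget feasibility.** We have $p_i\le\beta_i$.
- **(L) Lipschitz payoffs.** Raising one score by $h$ changes each $u_i$, and the revenue $\sum_ip_i$, by at most $Kh$.
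- **(S) Approximate substitutes.** Raising $s_j$ by $h$ raises each other share $x_i$ by at most $Kh$.

Condition (S) is one-sided. A share may drop discontinuously when another bidder overtakes its holder.

## 3. MAIN RESULTS

Our main result concerns the clinching auction.

**THEOREM 2.** *In the model of Section 2, there is an auction that is truthful and individually rational in expectation, always charges each bidder an amount between zero and its reported budget, and has regret*

$$O\big(n^{9/2}\beta_0^{-5/2}\sqrt{T\log T}\big)$$

*against the adaptive clinching auction.*

No lower bound on the CTRs or on the gaps between scores is needed. Theorem 2 follows from the next two results, proved in Sections 4 and 5.

**THEOREM 3.** *For every benchmark satisfying (M), (B), (L) and (S), there is an auction with the incentive and payment guarantees of Theorem 2 and regret*

$$O\Big((n^2K+1/\beta_0)\sqrt{n^3T\log T/\beta_0}\Big).$$

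**THEOREM 4.** *The adaptive clinching auction satisfies (M), (B), (L) and (S) with $K=6n/\beta_0^2$.*

The last result shows that the exponent of $T$ is optimal and that (S) cannot simply be dropped.

**THEOREM 5.** *(a) For $T\ge n$, every auction has regret $\Omega(\sqrt{nT})$ against the clinching auction.*

*(b) For $n=4$ and $\beta_0=1$, there is a benchmark satisfying (M), (B) and (L) with $K=7$ against which every auction that is truthful in expectation has regret $\Omega(T^{2/3})$, in the sense of Definition 1.*

## 4. UPPER BOUND ANALYSIS

We first fix the parameters. Let

$$\Gamma=16n^2/\beta_0,\qquad \lambda=\lceil6\ln T\rceil,\qquad N_a=\lambda4^a,\qquad \mu_a=n^2K2^{-a}.$$

Let $L$ be the largest integer with $16n\Gamma N_L\le T$, and put

$$\eta=2^{-L},\qquad \omega=(n^2K+5/\beta_0)T\eta .$$

The choice of $L$ gives

$$16n\Gamma\lambda2^L\le T\eta<8\sqrt{n\Gamma\lambda T}.\tag{1}$$

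It therefore suffices to prove regret $O(\omega)$. If $L<1$ or $\omega>T/2$, the auction that shows nothing and charges nothing achieves this. Assume otherwise. Define

$$c=4\Gamma\sum_{a=1}^L\mu_aN_a,\qquad t_a=4\Gamma N_{a+1}\quad(1\le a<L).$$

Since $n\sum_{a<L}t_a\le T/3$, there is a $t_L>0$ with $n\sum_{a=1}^Lt_a=T-\omega$. Summing geometric series and using (1), we obtain

$$nc\le\omega,\qquad n\sum_{a=1}^Lt_a2^{-a}\le2T\eta .\tag{2}$$

### 4.1 The Reference Auction

A *table* $D$ has one column for each ad $j$, filled with independent Bernoulli$(\rho_j)$ entries. A column has levels $a=1,\dots,L$. Level $a$ consists of an *estimation batch* and a *billing batch*, each of size $N_a$. The column length $M=2\sum_aN_a$ satisfies $nM\le T/4$.

Set $I_j^0=[0,1]$. Let $I_j^a$ be the closed subinterval of $I_j^{a-1}$ of length $2^{-a}$ whose center is nearest to the mean of the level-$a$ estimation batch. These intervals are nested for every table.

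Call $D$ *typical for* $\bar\rho\in[0,1]^n$ if, for all $a$ and $j$, both level-$a$ batch means of column $j$ are within $2^{-a-1}$ of $\bar\rho_j$. In that case $\bar\rho_j\in I_j^a$ for all $a$, by induction.

The mean of $N$ binary samples deviates from its expectation by more than $\epsilon$ with probability at most $2e^{-2N\epsilon^2}$. This holds with or without replacement [14]. Each batch thus fails with probability at most $2T^{-3}$. A union bound gives two facts:

- $D$ is typical for $\rho$ with probability at least $1-1/T$.
- Given any column sums, a uniformly arranged table is typical for its vector of column means with probability at least $1-1/T$.

Fix the reports $(b,\beta)$. For $\theta\in[0,1]^n$, write $x[\theta]$, $p[\theta]$ and $u[\theta]$ for the benchmark at the scores $(b_k\theta_k)_k$. Define

$$\pi_i[\theta]=b_ix_i[\theta]-\int_0^{b_i}x_i\big(z\theta_i,(b_k\theta_k)_{k\ne i}\big)\,dz .$$

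Then $0\le\pi_i\le b_ix_i$ and $\theta_i\pi_i=p_i$.

Let $\theta^{a,j}$ be the corner of $\prod_kI_k^a$ that favors $j$. Its coordinate $j$ is at the upper end, and all other coordinates are at the lower end. The reference auction runs the benchmark at each such corner for $t_a$ rounds, and gives everyone $c$ free impressions. Bidder $i$ receives

$$X_i(D)=c+\sum_{a,j}t_a\,x_i[\theta^{a,j}]$$

impressions. By (2), $\sum_iX_i\le T$.

The truthful expected payment is $\rho_i\,\mathbb E\sum_{a,j}t_a\pi_i[\theta^{a,j}]$. We need a function of the table that has this mean and never exceeds the budget.

Let $\tilde\rho_i^a$ be the mean of the billing batch, and let $m_i^a=\min\{\tilde\rho_i^a,\ \max I_i^a+2^{-a}\}$. Let $e_i(D)$ be the average of

$$\sum_{a,j}t_a(\tilde\rho_i^a-m_i^a)\,\pi_i[\theta^{a,j}]\tag{3}$$

over all tables with the same column sums as $D$. The reference payment is

$$Q_i(D)=e_i(D)+\sum_{a,j}t_a\,m_i^a\,\pi_i[\theta^{a,j}].$$

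**LEMMA 6.** *For every table, $0\le e_i\le1$ and $0\le Q_i\le\beta_iT$. Moreover,*

$$\mathbb E\,Q_i=\rho_i\,\mathbb E\sum_{a,j}t_a\pi_i[\theta^{a,j}].$$

PROOF. The quantity (3) lies in $[0,T]$ and vanishes on tables that are typical for their column means. Hence $0\le e_i\le1$.

Since $m_i^a\le\theta_i^{a,j}+2^{1-a}$, we have $m_i^a\pi_i\le p_i+2^{1-a}$. By (B) and (2),

$$Q_i\le1+\beta_i(T-\omega)+4T\eta\le\beta_iT .$$

Tables with equal column sums are equally likely, so $e_i$ has the same mean as (3). The billing batches are independent of the corners, which gives the formula for $\mathbb E\,Q_i$. □

The next lemma reduces Theorem 3 to matching two expectations.

**LEMMA 7.** *Suppose that, for all reports and CTRs, an auction gives each bidder $i$ exactly $\mathbb E\,X_i$ expected impressions and charges it $\mathbb E\,Q_i$ in expectation. Suppose also that each charge is either zero or the reported budget. Then the auction is truthful and individually rational in expectation, and its regret is $O(\omega)$.*

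PROOF. An ad is chosen before its click is seen, so expected clicks equal $\rho_i$ times expected impressions. A bidder who does not overstate its budget therefore has expected utility

$$\rho_iv_ic+\rho_i\,\mathbb E\sum_{a,j}t_a\big(v_ix_i[\theta^{a,j}]-\pi_i[\theta^{a,j}]\big).\tag{4}$$

The distribution of the corners does not depend on the reports. Fix a corner, and let $f(z)$ be the share of $i$ there when it bids $z$. Since $f$ is nondecreasing, the term in parentheses satisfies

$$(v_i-b_i)f(b_i)+\int_0^{b_i}f\le\int_0^{v_i}f,$$

with equality at $b_i=v_i$. The right side is nonnegative, and by (M) it is nondecreasing in the reported budget. So the true report is optimal among those that do not overstate the budget, and it gives nonnegative utility.

Now suppose the budget is overstated. If the expected payment is positive, the expected utility is $-\infty$. If $\rho_i=0$, every report gives utility zero. In the remaining case, $\pi_i=0$ at every corner that has positive probability. At such a corner $p_i=0$ for the bid $b_i$ and for all lower bids. By (M), reporting the true budget with the same bid gives the same shares, again at no charge. So overstatement does not help.

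It remains to bound the regret. On a table typical for $\rho$, each $\theta^{a,j}$ is within $2^{-a}$ of $\rho$ in every coordinate. Under truthful reports, $\theta_i(v_ix_i-\pi_i)=u_i[\theta]$, $\theta_i\pi_i=p_i[\theta]$ and $\sum_i\pi_i\le1$. By (L), at a level-$a$ corner,

$$\big|\rho_i(v_ix_i-\pi_i)-u_i(s)\big|\le(nK+1)2^{-a},\qquad \Big|\sum_i\rho_i\pi_i-\sum_ip_i(s)\Big|\le(nK+1)2^{-a}.$$

On other tables both differences are at most $1$. We sum over the corners using (2). The free impressions add at most $nc$ to the regret, and the missing $\omega$ rounds add at most $\omega$. The total is at most

$$(n+1)\big(2(nK+1)T\eta+1\big)+nc+\omega=O(\omega).\qquad\square$$

### 4.2 Probing the Table

The real auction reads an entry of column $j$ by showing ad $j$ once. It remembers what it has read, so no entry is paid for twice. We may therefore regard $D$ as drawn in advance.

For $r=1,\dots,L$, the following deterministic procedure approximates the reference outcome. Its *current box* is the product of the finest intervals that it has read so far.

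**Probe $r$.** Read levels $1,\dots,r$ of every ad, and set $J=\emptyset$. Then, for $a=r,\dots,L-1$:

1. Take the ads $j\notin J$ one at a time. Let $\phi$ be the corner of the current box with the coordinates in $J\cup\{j\}$ at their upper ends and the rest at their lower ends. If $x_j[\phi]\le2\mu_r$, add $j$ to $J$.
2. Read level $a+1$ of every ad outside $J$.

Probe $L$ reads the whole table. Different probes share entries, but each keeps its own box and its own set $J$.

**LEMMA 8.** *(a) If Probe $r$ reads level $a>r$ of ad $j$, then $x_j[\theta^{a-1,j}]>\mu_r$.*

*(b) If $D'$ agrees with $D$ on the entries that Probe $r$ reads from $D$, then for every $i$,*

$$|X_i(D)-X_i(D')|\le8n\mu_rT,\qquad |Q_i(D)-Q_i(D')|\le12n\mu_rT .$$

PROOF. Write $\kappa=K2^{-r}$, $\mu=\mu_r=n^2\kappa$ and $x_A=\sum_{i\in A}x_i$. For points $\phi,\psi\in\prod_kI_k^r$, we claim that

$$\psi\ge\phi\text{ on }A\ \text{ and }\ \psi\le\phi\text{ off }A\quad\Longrightarrow\quad x_A[\phi]\le x_A[\psi]+\mu.\tag{5}$$

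Move from $\phi$ to $\psi$ one coordinate at a time, and apply (S). Raising a coordinate in $A$ raises each share outside $A$ by at most $\kappa$. Lowering a coordinate outside $A$ lowers each share in $A$ by at most $\kappa$. The shares sum to one, so each of the $n$ steps lowers $x_A$ by at most $n\kappa$. This proves (5).

*Part (a).* Ad $j$ was kept at level $a-1$, so $x_j[\phi]>2\mu$ at its test point. The point $\theta^{a-1,j}$ agrees with $\phi$ in coordinate $j$ and is no larger elsewhere. Apply (5) with $A=\{j\}$.

*Part (b).* We first show that, throughout the probe,

$$x_J\le3\mu|J|\quad\text{everywhere on the current box.}\tag{6}$$

When $j$ is added to $J$, the test point satisfies $x_{J\cup\{j\}}[\phi]\le3\mu|J|+2\mu$, by induction. By (5), the value anywhere else in the box is larger by at most $\mu$. Reading more levels only shrinks the box. This proves (6).

The probe runs identically on $D$ and $D'$, and the terms of $X_i$ and $Q_i$ with $a\le r$ agree. Fix $\theta=\theta^{a,j}$ with $a>r$. Consider the set $J$ and the box just after the step that reads level $a$. The point $\theta$ lies in this box. Form $\bar\theta$ by lowering its coordinates in $J$ to the lower ends of the box. Then $\bar\theta$ is the same for $D$ and $D'$.

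By (S), $x_i[\theta]\le x_i[\bar\theta]+n\kappa$ for $i\notin J$. By (6), $x_J[\theta]\le3n\mu$. So the positive parts of $x[\theta]-x[\bar\theta]$ sum to at most $4n\mu$. The negative parts have the same sum, and hence

$$|x_i[\theta]-x_i[\bar\theta]|\le4n\mu\quad\text{for all }i.$$

The weights $t_a$ of all corners sum to at most $T$, so the bound on $X_i$ follows.

We turn to payments. If $i\in J$, then $0\le m_i^a\pi_i[\theta]\le3n\mu$ on both tables. If $i\notin J$, then $m_i^a$ and $\theta_i$ are the same on both tables, and

$$m_i^a\pi_i[\theta]=\nu\,p_i[\theta]+(m_i^a-\theta_i)_+\,\pi_i[\theta].$$

Here $\nu=\min\{1,m_i^a/\theta_i\}$, with $\nu=0$ if $\theta_i=0$. The last term lies in $[0,2^{1-a}]\subseteq[0,\mu]$. Since $p_i=s_ix_i-u_i$, condition (L) gives

$$|p_i[\theta]-p_i[\bar\theta]|\le4n\mu+n\kappa\le5n\mu .$$

In both cases $m_i^a\pi_i[\theta]$ differs between the tables by at most $11n\mu$. Finally, $e_i$ differs by at most $1\le\mu T$. □

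### 4.3 Paying for the Probes

The auction draws a *depth* $Z\in\{1,\dots,L\}$, independently of the table, and runs Probes $1,\dots,Z$. The distribution of $Z$ is given by

$$\Pr[Z\ge r]=q_r:=\min\{1,\,2\Gamma\mu_r\}.$$

Note that $q_1=1$. Put $q_{L+1}=0$ and $w_r=q_r-q_{r+1}$. Let $W_j(D)$ be the number of entries read from column $j$, averaged over $Z$.

The next lemma is the central point of the construction. In expectation over the depth, the probes use only impressions that are already owed.

**LEMMA 9.** *For every table and every ad $j$, we have $W_j(D)\le X_j(D)$.*

PROOF. Let $r\le a$ be the first probe that reads level $a$ of ad $j$. That level is read with probability $q_r\le2\Gamma\mu_r$. If $r=a$, this is at most $2\Gamma\mu_a$. If $r<a$, it is at most $2\Gamma x_j[\theta^{a-1,j}]$, by Lemma 8(a). The level has $2N_a$ entries, so

$$W_j\le4\Gamma\sum_{a=1}^LN_a\mu_a+\sum_{a=2}^L4\Gamma N_a\,x_j[\theta^{a-1,j}]=c+\sum_{a<L}t_a\,x_j[\theta^{a,j}]\le X_j.\qquad\square$$

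We must now deliver the remaining $X_j-W_j$ impressions, and collect $Q_i$, using only the entries read. Let $\mathcal F_r$ be the partition of the tables according to the results of Probes $1,\dots,r$. Each partition refines the previous one, and $\mathcal F_L$ consists of singletons. A function is *known at depth $r$* if it is constant on the cells of $\mathcal F_r$.

**LEMMA 10.** *Let $G$ map tables to nonnegative vectors, and let $G^r$ be its coordinatewise minimum over the cell of $\mathcal F_r$. Let $C_r\ge0$ be known at depth $r$. Suppose that on every table:*

1. *$\|G\|_1\le\sum_rw_rC_r$;*
2. *$\|G-G^r\|_1\le\sum_{r'>r}w_{r'}C_{r'}$ whenever $r<L$ and $w_r>0$.*

*Then there are vectors $y^r\ge0$, known at depth $r$, with $\|y^r\|_1\le C_r$ and $\sum_rw_ry^r=G$.*

PROOF. Set $Y^0=0$ and $Y^r=Y^{r-1}+\alpha_r(G^r-Y^{r-1})$. Here $\alpha_r\in[0,1]$ is as large as possible subject to $\|Y^r-Y^{r-1}\|_1\le w_rC_r$. Since $G^r$ is nondecreasing in $r$, induction gives $Y^{r-1}\le Y^r\le G^r$. Let $y^r=(Y^r-Y^{r-1})/w_r$, or $0$ if $w_r=0$. This vector is known at depth $r$. It remains to show that $Y^L=G$.

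Call step $r$ *full* if $\|Y^r-Y^{r-1}\|_1=w_rC_r$. A step that is not full has $w_r>0$ and $Y^r=G^r$. If step $L$ is not full, we are done, because $G^L=G$.

If all steps are full, condition 1 gives $\|Y^L\|_1\ge\|G\|_1$. Otherwise, condition 2 at the last step that is not full gives the same inequality. Since $0\le Y^L\le G$, equality follows. □

PROOF OF THEOREM 3. If $r<L$ and $w_r>0$, then $q_{r+1}<1$, so $q_{r+1}=\Gamma\mu_r$. We apply Lemma 10 to impressions and then to payments.

*Impressions.* Take $G=X-W$, which is nonnegative by Lemma 9. Let $C_r\ge3T/4$ be the number of rounds left after Probes $1,\dots,r$. Then $\sum_rw_rC_r=T-\sum_jW_j$, so condition 1 holds.

On a cell of $\mathcal F_r$, the contribution of the first $r$ probes to $W_j$ is constant. The contribution of the later probes lies in $[0,q_{r+1}M]$. By Lemma 8(b),

$$\|G-G^r\|_1\le8n^2\mu_rT+q_{r+1}nM\le\tfrac34q_{r+1}T,$$

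which gives condition 2. Let $y^r$ be the resulting vectors.

*Payments.* For each bidder $i$, take $G=Q_i$ and $C_r=\beta_iT$. Condition 1 is Lemma 6. Condition 2 follows from Lemma 8(b), because $12n\mu_rT\le\Gamma\mu_r\beta_0T$. Let $d_i^r\in[0,\beta_iT]$ be the resulting numbers.

*The auction.*

1. Draw $Z$ and run Probes $1,\dots,Z$.
2. In each of the $C$ remaining rounds, show ad $j$ with probability $y_j^Z/C$. Leave the slot empty with the remaining probability.
3. Charge bidder $i$ its reported budget $\beta_iT$ with probability $d_i^Z/(\beta_iT)$, and nothing otherwise.

Given $D$, ad $j$ receives $W_j+\sum_rw_ry_j^r=X_j$ impressions in expectation. Bidder $i$ pays $\sum_rw_rd_i^r=Q_i$ in expectation. Lemma 7 completes the proof. □

## 5. STABILITY OF THE CLINCHING AUCTION

### 5.1 A Scalar Description

The clinching auction raises a price $z$ from zero. Bidder $i$ leaves when the price reaches $s_i$. Tied bidders leave one at a time, in a fixed order. Let $A$ be the set of active bidders, $B_i$ their remaining budgets, and $\sigma\le1$ the remaining supply.

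Whenever the other active bidders cannot together afford $\sigma$ at the current price, bidder $i$ buys the difference at that price. A sole active bidder buys everything that remains. So the whole unit is sold, and (B) holds [8, 6].

A bidder's score affects only when it leaves. Hence $x_i$ is nondecreasing in $s_i$, and the payments agree with Myerson's formula.

Define the excess budget

$$\Phi=\sum_{k\in A}B_k-z\sigma .$$

A purchase lowers both terms equally and leaves $\Phi$ unchanged. Between departures, $d\Phi/dz=-\sigma$. A departure of $k$ lowers $\Phi$ by $B_k$. Thus $\Phi$ is nonincreasing.

The buying rule says that bidder $i$ spends just enough to keep $B_i\le\Phi$. Therefore $B_i=\min\{\beta_i,\Phi\}$, and an active bidder has so far paid $P_i=(\beta_i-\Phi)_+$. The dynamics are

$$z\,\frac{d\Phi}{dz}=\Phi-\sum_{k\in A}\min\{\beta_k,\Phi\},\qquad \Phi\mapsto(\Phi-\beta_k)_+\ \text{ when $k$ leaves}.\tag{7}$$

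Nothing is bought while $z\le\beta_0$ and two bidders are active. So if the second-highest score is at most $\beta_0$, the outcome is that of the Vickrey auction. If $s_i$ and another score are both at least $\beta_0$, nothing is bought below $\beta_0$. Integrating $dP_i/z$ by parts then gives

$$x_i=\frac{p_i}{s_i}+\int_{\beta_0}^{s_i}\frac{P_i(z)}{z^2}\,dz,\tag{8}$$

where $p_i$ is the value of $P_i$ when $i$ leaves. The weights in (8) have total mass $1/\beta_0$.

### 5.2 Changing One Report

The first lemma is a version, for shares, of the budget monotonicity theorem of [6].

**LEMMA 11.** *The clinching auction satisfies (M).*

PROOF. If the second-highest score is at most $\beta_0$, budgets are irrelevant. Suppose it is larger. Then $x_i=0$ unless $s_i>\beta_0$, so assume that too.

Put $\Psi=\Phi-\beta_i$. At price $\beta_0$ nothing has been bought, so $\Psi$ does not depend on $\beta_i$ there. While $i$ is active, (7) becomes

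$$z\,\frac{d\Psi}{dz}=\Psi_+-\sum_{k\in A\setminus\{i\}}\min\{\beta_k,\Psi+\beta_i\},\qquad \Psi\mapsto\max\{\Psi-\beta_k,-\beta_i\}.$$

The right side of the differential equation is Lipschitz in $\Psi$ and nonincreasing in $\beta_i$. The jump map is nondecreasing in $\Psi$ and nonincreasing in $\beta_i$. By the comparison principle for scalar differential equations, $\Psi$ is nonincreasing in $\beta_i$ at every moment. So $P_i=(-\Psi)_+$ is nondecreasing in $\beta_i$, and by (8) so is $x_i$.

Finally, suppose $p_i=0$. If $x_i=0$, it stays zero at lower budgets. If $x_i>0$, the purchase was made at price zero. The outcome is then the Vickrey outcome and does not depend on budgets. □

**LEMMA 12.** *Let $s'$ be obtained from $s$ by raising $s_j$ by $h$, let $i\ne j$, and let $K_0=2/\beta_0^2$. Then $x_i(s')\le x_i(s)+K_0h$. If $i$ and $j$ leave in the same order in both runs, then $|x_i(s')-x_i(s)|\le K_0h$.*

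PROOF. By splitting the increase at $\beta_0$, it suffices to treat two cases.

*Case 1: $s_j'\le\beta_0$.* If the second-highest score in $s'$ is at most $\beta_0$, both outcomes are Vickrey outcomes, and both claims hold. Otherwise, two bidders other than $j$ stay beyond $\beta_0$. The two runs then pass that price in the same state, with nothing bought, and their outcomes agree.

*Case 2: $s_j\ge\beta_0$.* If $i$ leaves before $j$ under $s$, the runs agree until $i$ leaves. So assume that it leaves after $j$ under $s$. Then (8) applies to both runs. We compare them at equal prices and after equal departures of bidders other than $j$. Primes refer to the run on $s'$.

Consider the period in which $j$ is active only in the primed run, and put $\bar\Phi=(\Phi'-\beta_j)_+$. At its start, $\bar\Phi=\Phi$. Between departures, both decrease at a rate between $0$ and $1$. A departure of $k$ applies the same 1-Lipschitz map $y\mapsto(y-\beta_k)_+$ to both. So $|\bar\Phi-\Phi|\le h$ throughout this period. In particular, $\Phi'\ge\Phi-h$.

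When $j$ leaves the primed run, $\Phi'$ becomes $\bar\Phi$. From then on the active sets agree. The sum in (7) is nondecreasing in $\Phi$ and the jumps are 1-Lipschitz, so $|\Phi'-\Phi|/z$ is nonincreasing. Since prices are at most $1$, we get $|\Phi'-\Phi|\le h/\beta_0$ from then on.

Thus $P_i'\le P_i+h/\beta_0$ at every moment, and (8) gives $x_i(s')\le x_i(s)+h/\beta_0^2$.

Suppose now that $i$ leaves after $j$ in both runs. Then $|P_i'-P_i|\le h/\beta_0$ when $i$ leaves, and at all prices outside $[s_j,s_j']$. Inside that interval both payments lie in $[0,z]$, so it contributes at most $h/\beta_0$ to the difference in (8). The total is at most $h/\beta_0^2+h/\beta_0\le K_0h$. □

PROOF OF THEOREM 4. Only (L) remains. Raise $s_j$ by $h$. Then $u_j$ changes by at most $h$. For $i\ne j$, Lemma 12 shows that $x_i(z,s_{-i})$ changes by at most $K_0h$ when $z\notin[s_j,s_j']$. Integrating, $u_i$ changes by at most $(K_0+1)h$.

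Since the shares sum to one, the welfare $\sum_is_ix_i$ changes by

$$h\,x_j(s')+\sum_{i\ne j}(s_i-s_j)\big(x_i(s')-x_i(s)\big).$$

In each summand, either $|s_i-s_j|\le h$ or the share changes by at most $K_0h$. So the welfare changes by at most $nK_0h$. Revenue is welfare minus the utilities, so it changes by at most $3nK_0h=6nh/\beta_0^2$. □

## 6. LOWER BOUND

PROOF OF THEOREM 5. *Part (a).* Set all values and all $\beta_i$ to $1$. The benchmark gives the slot to the ad with the highest CTR, so the loss in welfare is the usual bandit regret. For $T\ge n$, this is $\Omega(\sqrt{nT})$ on some Bernoulli instance [1].

*Part (b).* We let a bidder who never wins decide where the allocation jumps. Define

$$x(s)=\begin{cases}(1,0,0,0)&\text{if }s_1\ge s_4s_2+(1-s_4)s_3,\\ (0,\,s_4,\,1-s_4,\,0)&\text{otherwise.}\end{cases}$$

Conditions (M) and (B) are immediate when $\beta_0=1$. The welfare is $V(s)=\max\{s_1,\ s_4s_2+(1-s_4)s_3\}$, which is 1-Lipschitz in each score. The utilities are $u_i=V(s)-V(0,s_{-i})$ for $i\le3$, and $u_4=0$. So (L) holds with $K=7$.

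Consider an auction that is truthful in expectation, with regret at most $R$ for some $R>0$. Let $H_i(v)$ be the expected number of impressions of bidder $i$ when it bids $v$, with the other bids fixed. Truthfulness gives

$$U_i(v')\ge U_i(v)+(v'-v)\rho_iH_i(v).\tag{9}$$

Put $\delta=8R/T$. We may assume $\delta\le1/8$, since otherwise $R>T/64$. Take the bids $(1/4,\,1,\,0,\,1/2)$ and $\rho_1=\rho_2=\rho_3=1$. We compare the two instances $\rho_4=1/2\pm2\delta$.

Bidder 4 always has $|U_4|\le R$. Applying (9) with $v=1/2$ and $v'=1$ gives $H_4\le16R$ in both instances.

Bidder 1 has $|U_1(v)-T(v-\rho_4/2)_+|\le R$ for all $v$. Apply (9) at $v=1/4$.

- If $\rho_4=1/2+2\delta$, take $v'=1/4+\delta$. Then $\delta H_1\le2R$, so $H_1\le T/4$.
- If $\rho_4=1/2-2\delta$, take $v'=1/4-\delta$. Then $\delta H_1\ge\delta T-2R$, so $H_1\ge3T/4$.

The two transcripts are therefore at total variation distance at least $1/2$. By Pinsker's inequality, their relative entropy is at least $1/2$.

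Only impressions of ad 4 contribute to this relative entropy. Each contributes at most $(4\delta)^2/(3/16)\le86\delta^2$. By the chain rule,

$$\tfrac12\le16R\cdot86\,(8R/T)^2,$$

and so $R=\Omega(T^{2/3})$. □

The analysis in Section 4.1 does not use (S). For this benchmark, the reference auction therefore still has regret $O(\sqrt{T\log T})$. The larger rate comes from having to obtain the table by showing ads.

## 7. EXTENSIONS AND OPEN PROBLEMS

The final payment lottery serves only to deter overstated budgets. If budgets are public, or must be deposited in advance, the auction can charge $d_i^Z$ directly.

Our auction is individually rational only in expectation, like the private-budget auction of [6] for known CTRs. On a given run, a bidder may pay more than its clicks were worth. We do not know whether the same rate is possible when every payment must be at most both the budget and the bid times the number of clicks.

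We have not optimized the dependence on $n$ and $\beta_0$, or the running time. For fixed $n$, Theorem 2 remains sublinear when $\beta_0=T^{-\gamma}$ with $\gamma<1/5$. The optimal rate for budgets that grow more slowly than $T$ is open.

Several slots or keywords would require a rounding lemma for more general feasible sets, and a stability theorem for clinching over them. Finally, Theorems 3 and 5 place some Lipschitz benchmarks at the rate $\sqrt T$ and one at $T^{2/3}$ or worse. It would be interesting to characterize exactly which benchmarks admit the faster rate.
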